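# On Blind Source Extraction from Noisy and Underdetermined Mixtures: Sharp Comparisons with the Wiener Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Georgiev and Cichocki proved that the fixed point algorithm based on the cumulant of even order $p\ge4$ extracts one source, from almost every initial point and with order $p-1$, if the mixture is orthogonal and noiseless. We allow any mixing matrix with nonzero columns, any number of sources, and Gaussian noise of any covariance. Cumulants are taken to be exact, and the sources have nonzero cumulants of order $p$.

If these cumulants have one sign, the same algorithm, applied to whitened data, converges up to sign from almost every initial point. The mean square error of the limit for its dominant source is at most $(p-1)/(p-2)$ times the error of the Wiener filter for that source. The constant is sharp, and for $p=4$ no method using only cumulants of order at most five has a smaller one. For cumulants of both signs, a second algorithm satisfies a weaker bound of this type.

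If no two columns are parallel and all Wiener errors are below $(p-2)/(p+2)$, a third algorithm converges with order $p-1$ to an exact Wiener filter, whatever the signs. This threshold is optimal for methods using cumulants of order at most $p+1$.

## 1 Introduction

Blind source extraction in noise can be posed in the following way. An array of $m\ge2$ sensors records $x=Hs+\nu$, where $H$ is an unknown $m\times n$ matrix with nonzero columns. The case $n>m$ is allowed.

Fix an even $p\ge4$. The sources $s_1,\dots,s_n$ are independent, with mean zero, variance one, finite moments of order $p$, and $\kappa_j=\mathbf{cum}_p(s_j)\ne0$. The noise $\nu$ is a centered Gaussian vector, independent of $s$, with unknown (possibly zero) covariance. We assume that the covariance of $x$ is nonsingular. After whitening, the data are $z=As+\tilde\nu$ with $E\{zz^T\}=I$. Hence the columns $a_j$ of $A$ satisfy

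$$\sum_{j=1}^n a_ja_j^T\preceq I. \tag{1}$$

For a unit vector $w$ put $t_j=a_j^Tw$. The error of the output $w^Tz$ as an estimate of $s_j$, and the smallest possible value of this error, are

$$D_j(w)=\min_{\beta}E\{(s_j-\beta w^Tz)^2\}=1-t_j^2,\qquad e_j=1-\|a_j\|^2 .$$

The value $e_j$ is attained by the normalized *Wiener filter* $u_j=a_j/\|a_j\|$, whose definition requires the unknown mixing matrix. We put $\varepsilon=\max_je_j$ and note that

$$D_j(w)-e_j=\operatorname{dist}(a_j,\mathbb Rw)^2,\qquad \sum_{k\ne j}t_k^2\le D_j(w). \tag{2}$$

A blind method may use the function $\varphi(w)=\mathbf{cum}_p(w^Tz)=\sum_j\kappa_jt_j^p$. As in [10], we consider the problem

$$\mathrm{OP}(p):\quad\text{maximize }|\varphi(w)|\quad\text{subject to }\|w\|=1 .$$

Georgiev and Cichocki [10, Theorem 3], extending [12], treated an orthogonal $A$, for which $\varepsilon=0$. They showed that the normalized gradient iteration for $\varphi$ extracts a source from almost every initial point, with order $p-1$. In equalization this iteration is known as the super-exponential method [21]. Later work falls into three groups.

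* Small perturbations of the orthogonal model are treated in [2], [3]. A modified iteration [22] handles arbitrary Gaussian noise and yields the Wiener filters, but it needs linearly independent columns.
* For general noisy mixtures, [20], [24] start from a good Wiener filter and locate an extremum of a fourth order criterion near it. Stationary points and their relation to mean square measures are studied in [18]. To our knowledge, these works do not bound the error at *every* local maximum by a constant multiple of the Wiener error.
* For non-orthogonal columns and $p=4$, all local maxima are described in [19] for very incoherent columns with weight ratio below $5/4$, and in [17] for incoherent unit norm tight frames with equal weights and $n<3m$. Random columns are treated on a superlevel set in [9]. A different objective is analyzed globally under frame conditions in [13].

Our main result, Theorem 3, concerns the unchanged iteration. For cumulants of one sign, almost every orbit converges up to sign, and its limit satisfies

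$$D_i\le\frac{p-1}{p-2}\,e_i$$

for the dominant source $i$, defined below. Nothing is assumed about rank, coherence, noise level or the ratios of the cumulants. The bound is informative when $e_i<(p-2)/(p-1)$, and Proposition 4 shows that it is sharp. Section 3 treats cumulants of both signs. Section 4 shows that, for pairwise non-parallel columns, exact Wiener extraction with order $p-1$ is possible when $\varepsilon<(p-2)/(p+2)$, and that this range cannot be enlarged. As in [10], sampling errors are not considered.

We first study the local maxima. Define

$$\omega_j=\kappa_jt_j^{p-2},\qquad M(w)=\frac{\varphi''(w)}{p(p-1)}=\sum_j\omega_ja_ja_j^T .$$

Then $M(w)w=\varphi'(w)/p$ and $w^TM(w)w=\varphi(w)$. If $\varphi(w)\neq0$, an index maximizing $\omega_j/\varphi(w)$ is called *dominant* at $w$. Put

$$r=\frac1{p-1},\qquad S(w)=ww^T+r(I-ww^T).$$

For a unit vector $v\perp w$, the function $g(\theta)=\varphi(w\cos\theta+v\sin\theta)$ satisfies

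$$g'(0)=p\,v^TM(w)w,\qquad g''(0)=p\big[(p-1)v^TM(w)v-\varphi(w)\big]. \tag{3}$$

We call $w$ *stable* if $\varphi(w)>0$, and $g'(0)=0$, $g''(0)\le0$ for all such $v$. By (3), a stable point satisfies

$$M(w)\preceq\varphi(w)S(w). \tag{4}$$

The next lemma is the basic estimate. Testing the Hessian against the leading component is a familiar idea (see [17], [19]). Here it is combined with (1) as a matrix inequality.

**Lemma 1** *Let $\|w\|=1$, $\varphi(w)>0$, and let $i$ be dominant at $w$. Suppose that $\Lambda,\eta\ge0$ satisfy*

$$\omega_j\ge-\Lambda\omega_i\ \text{ for all } j,\qquad M(w)\preceq\varphi(w)\,(S(w)+\eta I).$$

*Then*

$$D_i(w)\le\frac{p-1}{p-2}\big[(1+\Lambda)e_i+2\eta\big].$$

**Proof.** Note that $1-r=(p-2)/(p-1)$. Since $D_i\le1$, we may assume $\eta\le1-r$. From $\sum t_j^2\le1$ we get

$$0<\varphi(w)=\sum_j\omega_jt_j^2\le\omega_i. \tag{5}$$

By (1),

$$M(w)\succeq\omega_i\big[a_ia_i^T-\Lambda(I-a_ia_i^T)\big].$$

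Combining this with the upper bound on $M(w)$ and (5), we obtain

$$(1+\Lambda)a_ia_i^T\preceq\alpha\,ww^T+\beta(I-ww^T),\qquad \alpha=1+\Lambda+\eta,\quad\beta=r+\Lambda+\eta .$$

For positive definite $B$, the relation $cc^T\preceq B$ is equivalent to $c^TB^{-1}c\le1$. Hence, by (2),

$$\frac{1-D_i}{\alpha}+\frac{D_i-e_i}{\beta}\le\frac1{1+\Lambda}.$$

Multiplication by $\alpha\beta$ gives $(1-r)D_i\le\alpha e_i+\beta\eta/(1+\Lambda)$. It remains to use $e_i\le1$ and $\beta\le1+\Lambda$. ∎

When all $\kappa_j$ have one sign, we replace $\varphi$ by $-\varphi$ if necessary and take them positive. Every local maximum of $\mathrm{OP}(p)$ is then stable, because $\varphi$ cannot vanish on an open subset of the sphere.

**Theorem 2** *Assume that all $\kappa_j>0$. Then*

*(a) every stable point $w$, with dominant index $i$, satisfies $D_i(w)\le\frac{p-1}{p-2}\,e_i$;*

*(b) if $\varepsilon<\frac{(p-2)(p-3)}{2p^2-7p+9}$, then each index is dominant at no more than one pair $\pm w$ of stable points. In particular, $\mathrm{OP}(p)$ has at most $n$ pairs of local maxima.*

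**Proof.** (a) Apply Lemma 1 with $\Lambda=\eta=0$.

(b) Let $w$ be stable with dominant index $i$. By (a) and the bound on $\varepsilon$,

$$D_i(w)\le\tfrac{p-1}{p-2}\,\varepsilon<\tfrac12 .$$

For each $j$, (4) gives $\omega_ja_ja_j^T\preceq\varphi(w)S(w)$, that is,

$$\omega_j\big[(p-1)\|a_j\|^2-(p-2)t_j^2\big]\le\varphi(w).$$

For $j\ne i$ we have $t_j^2\le D_i(w)$, so the bracket is at least $(p-1)(1-2\varepsilon)$. With $K=3(p-1)/(p-3)$, it follows from (2) that

$$\sum_{j\ne i}\kappa_jt_j^p\le\frac{\varepsilon\,\varphi(w)}{(p-2)(1-2\varepsilon)}<\frac{\varphi(w)}K .$$

Thus one of $\pm w$ belongs to

$$C=\{y:\ a_i^Ty>0,\ \ \kappa_i(a_i^Ty)^p>(1-1/K)\varphi(y)\}.$$

This is a convex cone, since $\varphi^{1/p}$ is a seminorm.

Suppose that $w\ne w'$ are two such stable points in $C$, with $\varphi(w)\le\varphi(w')$. Each makes an angle smaller than $\pi/4$ with $a_i$. So $w'$ is a positive multiple of $w+\tau_1h$, where $h\perp w$ is a unit vector and $\tau_1>0$. Put

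$$F(\tau)=\varphi(w+\tau h)^{2/p},\qquad Q(\tau)=\frac{F(\tau)}{1+\tau^2},\qquad G(\tau)=F(\tau)-Q(\tau_1)(1+\tau^2).$$

By stability, $Q'=0$ and $Q''\le0$ at $0$ and at $\tau_1$. Since $Q(0)\le Q(\tau_1)$, also $G'=0$ and $G''\le0$ at both points. In particular $G''$ has integral zero over $[0,\tau_1]$, so it attains a nonnegative maximum at an interior point $\tau_0$. There

$$F''(\tau_0)\ge2Q(\tau_1),\qquad F'''(\tau_0)=0,\qquad F''''(\tau_0)\le0. \tag{6}$$

Let $y=w+\tau_0h\in C$, and write $h=\gamma y+h_0$ with $\varphi'(y)^Th_0=0$. Define

$$\mu_k=\frac1{\varphi(y)}\sum_j\kappa_j(a_j^Ty)^{p-k}(a_j^Th_0)^k ,$$

so that $\mu_1=0$. The expansion $\varphi(y+\sigma h_0)^{2/p}=F(\tau_0)\sum_k b_k\sigma^k$ has

$$b_0=1,\qquad b_1=0,\qquad b_2=(p-1)\mu_2,\qquad b_3=\tfrac{(p-1)(p-2)}3\mu_3,$$

$$b_4=\tfrac{(p-1)(p-2)(p-3)}{12}\,(\mu_4-K\mu_2^2).$$

By homogeneity, for small $\sigma$,

$$F(\tau_0+\sigma)=F(\tau_0)\sum_kb_k\sigma^k(1+\gamma\sigma)^{2-k}.$$

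So (6) gives $\mu_3=0$, $\mu_4\le K\mu_2^2$ and $F(\tau_0)(\gamma^2+b_2)\ge Q(\tau_1)$.

The convex function $\sqrt F$ has derivative $0$ at $0$, derivative $\gamma\sqrt{F(\tau_0)}$ at $\tau_0$, and derivative less than $\sqrt{Q(\tau_1)}$ at $\tau_1$. Hence $\gamma^2F(\tau_0)<Q(\tau_1)$, and therefore $\mu_2>0$.

Choose an index $j$ with probability $\kappa_j(a_j^Ty)^p/\varphi(y)$, and let $Z=a_j^Th_0/(\sqrt{\mu_2}\,a_j^Ty)$. Then

$$EZ=EZ^3=0,\qquad EZ^2=1,\qquad EZ^4\le K.$$

Since $y\in C$, the variable $Z$ has an atom $\zeta$ of mass greater than $1-1/K$. Consider

$$q(Z)=1+\zeta Z+\frac{(\zeta^2-1)(Z^2-1)}{K-1}.$$

The variables $1$, $Z$, $Z^2-1$ are orthogonal, so $E\{q(Z)^2\}\le q(\zeta)$. Thus the atom has mass at most $1/q(\zeta)$. But $K\ge3$ implies $q(\zeta)\ge K/(K-1)$, a contradiction. ∎

**Remark 1** If $AA^T=I$ and all columns have the same norm, then $e_j=1-m/n$. For $p=4$, part (a) gives $(u_i^Tw)^2\ge(3-n/m)/2$. This is nontrivial in the whole range $n<3m$, without the incoherence and the equal weights required in [17].

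**Remark 2** Let $p=4$ and let all $\kappa_j<0$. For a unit vector $w$, the minimum over $\beta$ of the constant modulus cost $E\{((\beta w^Tz)^2-1)^2\}$ is $1-1/(3+\varphi(w))$. So part (a), with the factor $3/2$, applies to the direction of every local minimizer of that cost.

## 2 The fixed point algorithm for arbitrary mixtures

The algorithm of [10] is

$$w(l)=T(w(l-1)),\qquad T(w)=\frac{\varphi'(w)}{\|\varphi'(w)\|},\qquad l=1,2,\dots \tag{7}$$

Replacing $\varphi$ by $-\varphi$ only multiplies $w(l)$ by $(-1)^l$. Put $\Gamma=\max_j|\kappa_j|/\min_j|\kappa_j|$.

**Theorem 3** *Let $A$ be any matrix with nonzero columns satisfying (1), and let all $\kappa_j>0$. Then*

*(a) for almost every unit vector $w(0)$, the sequence (7) converges to a stable point $w_*$;*

*(b) if $i$ is dominant at $w_*$, then*

$$D_i(w_*)\le\frac{p-1}{p-2}\,e_i\qquad\text{and}\qquad\kappa_i(1-e_i)^{p/2-1}\ge\varphi(w(0));$$

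*(c) for every index $i$ and every unit $w$ with $t_i\ne0$ and $\varphi'(w)\ne0$,*

$$D_i(T(w))\le e_i+\Gamma^2\left(\frac{D_i(w)}{1-D_i(w)}\right)^{p-1}. \tag{8}$$

*Inequality (8) holds also for cumulants of both signs. If $e_i\le1/3$ in (b), then $D_i(w_*)\le e_i+\Gamma^2(3e_i)^{p-1}$.*

**Proof.** (a) The vector $T(w)$ lies in the range of $A$ and depends only on the direction of the projection of $w$ onto that range. A point which is stable within the range is stable in $\mathbb R^m$, by (3). So we may assume that $A$ has rank $m$, the case of rank one being trivial. Then $\varphi>0$ on the sphere and $T$ is smooth.

*Convergence.* Let $w'=T(w)$. As in [14], the convexity of $\varphi$ gives

$$\varphi(w')-\varphi(w)\ge\varphi'(w)^T(w'-w)=\tfrac12\|\varphi'(w)\|\,\|w'-w\|^2. \tag{9}$$

We use the following result [1, Theorem 3.2]. Let $P$ be real analytic on $\mathbb R^m$. A bounded sequence converges if, for some $c>0$, all consecutive terms $w,w'$ satisfy

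$$P(w')-P(w)\ge c\,\|P'(w)\|\,\|w'-w\|,$$

and $P(w')=P(w)$ implies $w'=w$.

Take $P(w)=\varphi(w)\big[1-\frac p2(\|w\|^2-1)\big]$. On the sphere, $P=\varphi$ and $P'$ is the tangential part of $\varphi'$. Hence $\|P'(w)\|\le\|\varphi'(w)\|\,\|w'-w\|$, and (9) yields both hypotheses. Every orbit therefore converges to a fixed point of $T$.

*Stability of the limit.* We use the standard method for excluding strict saddles (see [15]). Let $\bar w$ be a fixed point which is not stable. The derivative of $T$ at $\bar w$ is the restriction of $(p-1)M(\bar w)/\varphi(\bar w)$ to $\bar w^\perp$. It is symmetric and positive semidefinite, and by (3) it has an eigenvalue greater than $1$. Let $U$ be the sum of the eigenspaces of all such eigenvalues, and let $\lambda>1$ be the smallest of them.

Use the projection onto $\bar w^\perp$ as a chart. On a small ball $B$, the map $T$ differs from its linear part by a map with Lipschitz constant $\delta<(\lambda-1)/4$. Take two distinct points of $B$ with difference $d_1+d_2$, where $d_1\in U$, $d_2\perp U$ and $\|d_1\|\ge\|d_2\|$. The difference $d_1'+d_2'$ of their images satisfies

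$$\|d_1'\|\ge(\lambda-2\delta)\|d_1\|>(1+2\delta)\|d_1\|\ge\|d_2'\|.$$

By induction, the two orbits cannot both stay in $B$. So the set of points whose orbits stay in $B$ meets each translate of $U$ at most once. By Fubini's theorem it has measure zero.

Countably many such balls cover the fixed points which are not stable. An orbit converging to one of these points must enter one of the corresponding null sets.

Outside the hyperplanes $t_j=0$, the matrix $M(w)$ is invertible. The derivative of $T$ annihilates $h\perp w$ only if $M(w)h$ is a multiple of $M(w)w$, which forces $h=0$. Thus $T$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $T$ are null. This proves (a).

(b) The first inequality is Theorem 2(a). By (9) and (5),

$$\varphi(w(0))\le\varphi(w_*)\le\omega_i\le\kappa_i\|a_i\|^{p-2}.$$

(c) Write $\varphi'(w)=p\kappa_it_i^{p-1}(a_i+Ab)$, where $b_i=0$ and $b_j=\kappa_jt_j^{p-1}/(\kappa_it_i^{p-1})$ for $j\ne i$. By (1) and (2),

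$$D_i(T(w))-e_i\le\|Ab\|^2\le\|b\|^2\le\Gamma^2\Big(\sum_{j\ne i}t_j^2/t_i^2\Big)^{p-1},$$

which gives (8). For the last assertion, apply (8) at $w_*$, where $D_i\le3e_i/2\le1/2$. ∎

For orthogonal $A$, the signs of the $\kappa_j$ affect only the signs of the coordinates $t_j$ along an orbit. So the case $\varepsilon=0$ recovers exact extraction from almost every initial point, with order $p-1$, as in [10]. When $e_i>0$, inequality (8) describes the decrease of the error down to a level near $e_i$. It does not assert superlinear convergence of $w(l)$ to $w_*$.

We now show that the constant is optimal and that the sign condition is needed.

**Proposition 4** *(a) For every $n\ge2$ and $c<\frac{p-1}{p-2}$, there is a noisy mixture with $m=n$ and equal positive cumulants for which (7) has an attracting fixed point $w$ with $D_j(w)=1-1/n>c\,e_j$ for all $j$.*

*(b) Consider any rule which chooses a unit vector $w$ from the cumulants of $z$ of order at most five. There is a noiseless mixture of three binary sources on two sensors for which $D_j(w)\ge\frac32e_j$ for all $j$.*

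*(c) There is a mixture with cumulants of both signs for which almost no orbit of (7) converges, even up to sign.*

**Proof.** (a) Let $w=n^{-1/2}(1,\dots,1)^T$ and $A=ww^T+b(I-ww^T)$, where $0<b^2<r$. The noise has covariance $I-AA^T$. All $t_j$ equal $n^{-1/2}$, so $M(w)=\varphi(w)AA^T$. Hence $w$ is fixed, and the derivative of $T$ there is multiplication by $(p-1)b^2<1$. Finally, $e_j=(1-b^2)(1-1/n)$. Take $b^2$ close to $r$.

(b) For later use let $k=p/2$ be arbitrary. Take $k+1$ sources, uniform on $\{-1,1\}$, whose cumulants of even order are all nonzero. Let

$$a_j=\sqrt{\tfrac2{k+1}}\,(\cos\theta_j,\sin\theta_j)^T,\qquad\theta_j=\psi+\frac{\pi j}{k+1},\qquad j=1,\dots,k+1. \tag{10}$$

Then $AA^T=I$ and $e_j=(p-2)/(p+2)$.

For $q\le k$, the nonconstant Fourier terms of $\sum_j\cos^{2q}(\theta-\theta_j)$ cancel. Cumulants of odd order vanish. So the cumulants of $z$ of order at most $p+1$ do not depend on $\psi$.

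For $p=4$ the rule therefore returns the same $w$ for all $\psi$. Choose $\psi$ so that $w\perp a_3$. Then the three errors are $1/2$, $1/2$, $1$, while $e_j=1/3$.

(c) Take $a_j=\sqrt{2/p}\,(\cos\frac{\pi j}p,\sin\frac{\pi j}p)^T$, $j=1,\dots,p$, with cumulants of equal modulus and alternating sign. On the unit circle $\varphi$ is a nonzero multiple of $\cos p\theta$. So (7) becomes the expanding map $\theta\mapsto-(p-1)\theta$ modulo $\pi$. An orbit of this map converges only if it lands on a fixed point, which happens for countably many initial values. ∎

Thus, for kurtoses of one sign, the algorithm of [12] has the best worst-case ratio to the Wiener error among all methods based on cumulants of order at most five.

## 3 An algorithm with cumulant matrices for cumulants of both signs

The next algorithm combines an exact line search, as in [23], with eigenvectors of the cumulant matrix $M(w)$. Fix $0<\delta\le1/2$.

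1. Start from any unit vector $w=w(0)$ with $\varphi(w)\ne0$.
2. Take unit eigenvectors for the largest and the smallest eigenvalue of the compression of $M(w)$ to $w^\perp$. Take also the direction of the tangential part of $\varphi'(w)$, if it is nonzero.
3. Maximize $|\varphi|$ on the great circles through $w$ in these directions. If the best value exceeds $(1+\delta)|\varphi(w)|$, move to the best point and return to step 2. Otherwise stop.

**Theorem 5** *Let the $\kappa_j\neq0$ have arbitrary signs. The algorithm stops after at most*

$$\frac{\log\big(\max_j|\kappa_j|\,/\,|\varphi(w(0))|\big)}{\log(1+\delta)}$$

*moves. If $i$ is dominant at the final point $w$, then*

$$D_i(w)\le\frac{2(p-1)}{p-2}\cdot\frac{e_i}{1-\varepsilon}+18\sqrt\delta .$$

**Proof.** By (1), $|\varphi|\le\max_j|\kappa_j|$ on the sphere, which bounds the number of moves.

Divide all cumulants by the final value of $\varphi$, so that $\varphi(w)=1$, and write $M=M(w)$. For each direction $v$ of step 2, the function $g$ in (3) is a real trigonometric polynomial of degree at most $p$, with $g(0)=1$ and $|g|\le1+\delta$. The Bernstein–Szegő inequality [4] states that

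$$(g')^2+p^2g^2\le p^2\max g^2 .$$

Repeated application gives $|g^{(k)}|\le p^k(1+\delta)$. Together with (3), this has three consequences.

First, the tangential part of $Mw$ has norm at most $\sqrt{2\delta+\delta^2}\le\sqrt{3\delta}$.

Second, $g''(0)\ge-p^2(1+\delta)$, so the smallest eigenvalue of the compression is at least $-1-2\delta$.

Third, Taylor's formula gives

$$1+\delta\ge\frac{g(\theta)+g(-\theta)}2\ge1+\frac{g''(0)}2\theta^2-\frac{p^4(1+\delta)}{24}\theta^4 .$$

Maximizing over $\theta$, we find $g''(0)\le p^2\sqrt{2\delta(1+\delta)/3}\le p^2\sqrt\delta$. So the largest eigenvalue of the compression is at most $r+\frac43\sqrt\delta$.

With $\eta=4\sqrt\delta$, these bounds imply

$$-(1+\eta)I\preceq M\preceq S(w)+\eta I .$$

By (5), $\omega_i\ge1$. By (1), $\sum_{k\neq j}(a_k^Tu_j)^2\le e_j$. Hence, for every $j$,

$$-(1+\eta)\omega_i\le u_j^TMu_j\le\omega_j(1-e_j)+\omega_ie_j .$$

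Therefore $\omega_j\ge-\Lambda\omega_i$ with $1+\Lambda=(2+\eta)/(1-\varepsilon)$.

If $e_i>1-\varepsilon$, the assertion is trivial. Otherwise Lemma 1 gives

$$D_i(w)\le\frac{p-1}{p-2}\Big[\frac{2e_i}{1-\varepsilon}+3\eta\Big],$$

and it remains to use $\frac{p-1}{p-2}\le\frac32$. ∎

## 4 Exact Wiener extraction with high order convergence

We now determine up to which value of $\varepsilon$ a Wiener filter can be found exactly.

Algebraic methods identify underdetermined mixtures under various rank conditions [5], [6], [11]. The commuting matrices used below are a version of the devices in [5], [11]. Under our hypotheses, uniqueness of the decomposition of $\varphi$ can also be deduced from [16]. The contribution of this section is the optimal condition on $\varepsilon$, together with a proof that the construction works in the whole range, including $p=4$.

Put $k=p/2$.

**Lemma 6** *Assume that no two columns are parallel and that $\varepsilon<\frac{p-2}{p+2}$. Then*

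*(a) the tensors $u_j^{\otimes k}$ are linearly independent;*

*(b) if $\sum_jh_j\otimes u_j^{\otimes k}$ is a symmetric tensor, then each $h_j$ is a multiple of $u_j$.*

**Proof.** By (1),

$$\sum_ju_ju_j^T\preceq RI,\qquad R=\frac1{1-\varepsilon}<\frac{k+1}2. \tag{11}$$

In (b), symmetry in the first two indices gives

$$\sum_j(h_j\wedge u_j)\otimes u_j^{\otimes(k-1)}=0. \tag{12}$$

*Case 1: $k=2$.* Let $\rho=R-1<1/2$ and $g_{ij}=u_i^Tu_j$. By (11), $\sum_{j\ne i}g_{ij}^2\le\rho$. So the Gram matrix $(g_{ij}^2)$ is strictly diagonally dominant, which proves (a). Also $|g_{ij}|\le\rho$ for $i\neq j$, since $u_iu_i^T+u_ju_j^T$ has the eigenvalue $1+|g_{ij}|$.

For (b), subtract from each $h_j$ its component along $u_j$, which does not change (12). Taking the squared norm in (12), we get

$$0=\sum_i\|h_i\|^2+\sum_{i\ne j}g_{ij}\langle h_i\wedge u_i,h_j\wedge u_j\rangle, \tag{13}$$

where $\langle a\wedge b,c\wedge d\rangle=(a^Tc)(b^Td)-(a^Td)(b^Tc)$.

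Let $\alpha_{ij}$ and $\beta_{ij}$ be the lengths of the components of $h_i$ in the plane spanned by $u_i,u_j$ and orthogonal to that plane. Since $h_i\perp u_i$ and $h_j\perp u_j$,

$$\alpha_{ij}^2=\frac{(h_i^Tu_j)^2}{1-g_{ij}^2},\qquad|\langle h_i\wedge u_i,h_j\wedge u_j\rangle|\le\alpha_{ij}\alpha_{ji}+|g_{ij}|\beta_{ij}\beta_{ji}.$$

By the inequality $2ab\le a^2+b^2$, the modulus of the last sum in (13) is at most

$$\sum_{i\ne j}\big(|g_{ij}|\alpha_{ij}^2+g_{ij}^2\beta_{ij}^2\big)=\sum_{i\ne j}\Big(g_{ij}^2\|h_i\|^2+\frac{|g_{ij}|}{1+|g_{ij}|}(h_i^Tu_j)^2\Big).$$

By (11), this does not exceed

$$\Big(\rho+\frac{\rho R}{1+\rho}\Big)\sum_i\|h_i\|^2=2\rho\sum_i\|h_i\|^2 .$$

Since $2\rho<1$, all $h_i$ vanish.

*Case 2: $k\ge3$.* We follow the argument of [8]. It rests on Edmonds' theorem [7]: a finite family of vectors splits into $q$ linearly independent subfamilies if every subfamily $J$ satisfies $|J|\le q\operatorname{rank}J$.

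Fix $i$ and a nonempty set $J$ of indices different from $i$. Let $d\ge2$ be the dimension of the span of $u_i$ and the $u_j$, $j\in J$. Taking the trace over this span in (11), we obtain

$$|J|+1<\frac{(k+1)d}2\le(k-1)(d-1)+2 .$$

The last inequality is equivalent to $(k-3)(d-2)\ge0$. Hence $|J|\le(k-1)(d-1)$.

So the images of the $u_j$, $j\ne i$, in $\mathbb R^m/\mathbb Ru_i$ split into $k-1$ independent families. For each family there is a linear form which vanishes on its vectors $u_j$ and equals $1$ at $u_i$. The product of these forms equals $1$ at $u_i$ and vanishes at all other $u_j$.

Since $i$ was arbitrary, the tensors $u_j^{\otimes(k-1)}$ are linearly independent. This implies (a), and by (12) it implies (b). ∎

The algorithm uses only $\varphi$ and two initial vectors $y_0,y_1\in\mathbb R^m$.

1. Compute the span $V$ of the partial derivatives of order $k$ of $\varphi$.
2. By solving a linear system, compute the space $V^+$ of forms of degree $k+1$ whose first partial derivatives all lie in $V$.
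3. Let $\partial_y:V^+\to V$ be differentiation in the direction $y$, and put $N(y)=\partial_y\partial_{y_0}^{-1}$.
4. Starting from $X(0)=N(y_1)$, iterate
$$X(l)=\frac{X(l-1)^{p-1}}{\big(\operatorname{tr}X(l-1)^{2p-2}\big)^{1/2}} .$$
5. Define $v(l)$ by $y^Tv(l)=\operatorname{tr}(X(l)N(y))$ for all $y$. If $v(l)\ne0$, put $w(l)=v(l)/\|v(l)\|$.

**Theorem 7** *(a) Assume that no two columns are parallel and that $\varepsilon<\frac{p-2}{p+2}$. The $\kappa_j\ne0$ may have any signs and sizes. Then for almost every $(y_0,y_1)$ there are an index $i$, a sign, and constants $c>0$ and $0<\vartheta<1$ such that*

$$\|w(l)\mp u_i\|\le c\,\vartheta^{(p-1)^l}\quad\text{for all large } l.$$

*In particular, $D_i(w(l))\to e_i$.*

*(b) No rule using only the cumulants of $z$ of order at most $p+1$ finds a Wiener filter for all mixtures with pairwise non-parallel columns and $\varepsilon=\frac{p-2}{p+2}$. This remains true for identically distributed sources without noise.*

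**Proof.** (a) By Lemma 6(a), and since all $\kappa_j\ne0$, the forms $(u_j^Tw)^k$ are a basis of $V$.

If $f\in V^+$, then $f'(w)=\sum_jh_j(u_j^Tw)^k$ for some vectors $h_j$. The tensor $\sum_jh_j\otimes u_j^{\otimes k}$ is $k+1$ times the symmetric tensor of $f$. By Lemma 6(b) and Euler's identity, $f$ is a linear combination of the forms $(u_j^Tw)^{k+1}$. These forms belong to $V^+$, so they span it. Moreover,

$$\partial_y(u_j^Tw)^{k+1}=(k+1)(u_j^Ty)(u_j^Tw)^k .$$

Thus $\partial_{y_0}$ is invertible if all $u_j^Ty_0\ne0$. In the above basis of $V$, the operator $N(y)$ is then diagonal, with entries $u_j^Ty/u_j^Ty_0$.

Let $\xi_j(l)$ be the diagonal entries of $X(l)$. Since no two columns are parallel, the numbers $|\xi_j(0)|$ are nonzero and distinct for almost every $(y_0,y_1)$. Let $|\xi_i(0)|$ be the largest. As in the proof of [10, Theorem 3],

$$\frac{\xi_j(l)}{\xi_i(l)}=\left(\frac{\xi_j(0)}{\xi_i(0)}\right)^{(p-1)^l}.$$

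The sign of $\xi_i(l)$ is constant, because $p-1$ is odd. The assertion now follows from

$$v(l)=\sum_j\frac{\xi_j(l)}{u_j^Ty_0}\,u_j .$$

(b) For the mixtures (10) we have $\varepsilon=\frac{p-2}{p+2}$, and the cumulants of order at most $p+1$ do not depend on $\psi$. The Wiener filters rotate with $\psi$, so no single vector is a Wiener filter for all these mixtures. ∎

**Remark 3** By (1), parallel columns $a_i,a_j$ satisfy $e_i+e_j\ge1$. So for $p=4$ and $p=6$ the bound on $\varepsilon$ already excludes parallel columns. For $p=4$ the only condition left is that every source has a Wiener signal to interference and noise ratio $(1-e_j)/e_j$ greater than $2$.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions", *SIAM J. Optim.* 16, 2005.

[2] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky, "Tensor decompositions for learning latent variable models", *J. Mach. Learn. Res.* 15, 2014.

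[3] M. Belkin, L. Rademacher and J. Voss, "Eigenvectors of orthogonally decomposable functions", *SIAM J. Comput.* 47, 2018.

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995, Section 5.1.

[5] J. Brachat, P. Comon, B. Mourrain and E. Tsigaridas, "Symmetric tensor decomposition", *Linear Algebra Appl.* 433, 2010.

[6] L. De Lathauwer, J. Castaing and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures", *IEEE Trans. Signal Process.* 55, 2007.

[7] J. Edmonds, "Minimum partition of a matroid into independent subsets", *J. Res. Nat. Bur. Standards* 69B, 1965.

[8] D. Eisenbud and J.-H. Koh, "Remarks on points in a projective space", in *Commutative Algebra*, MSRI Publ. 15, Springer, 1989.

[9] R. Ge and T. Ma, "On the optimization landscape of tensor decompositions", arXiv:1706.05598.

[10] P. Georgiev and A. Cichocki, "On some new ideas and algorithms for independent component analysis", *RIMS Kôkyûroku* 1246, pp. 19–30, 2002.

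[11] R. A. Harshman, "Foundations of the PARAFAC procedure", *UCLA Working Papers in Phonetics* 16, 1970 (with a result of R. Jennrich).

[12] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis", *Neural Comput.* 9, 1997.

[13] J. Kileel, T. Klock and J. M. Pereira, "Landscape analysis of an improved power method for tensor decomposition", arXiv:2110.15821.

[14] E. Kofidis and P. A. Regalia, "On the best rank-1 approximation of higher-order supersymmetric tensors", *SIAM J. Matrix Anal. Appl.* 23, 2002.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points", *Math. Program.* 176, 2019.

[16] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition", *Forum Math. Sigma* 11, 2023.

[17] Q. Qu, Y. Zhai, X. Li, Y. Zhang and Z. Zhu, "Analysis of the optimization landscapes for overcomplete representation learning", arXiv:1912.02427.

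[18] P. A. Regalia and M. Mboup, "Properties of some blind equalization criteria in noisy multiuser environments", *IEEE Trans. Signal Process.* 49, 2001.

[19] M. Sanjabi, S. Baharlouei, M. Razaviyayn and J. D. Lee, "When does non-orthogonal tensor decomposition have no spurious local minima?", arXiv:1911.09815.

[20] P. Schniter and L. Tong, "Existence and performance of Shalvi–Weinstein estimators", *IEEE Trans. Signal Process.* 49, 2001.

[21] O. Shalvi and E. Weinstein, "Super-exponential methods for blind deconvolution", *IEEE Trans. Inform. Theory* 39, 1993.

[22] J. Voss, M. Belkin and L. Rademacher, "A pseudo-Euclidean iteration for optimal recovery in noisy ICA", *Proc. NIPS*, 2015.

[23] V. Zarzoso and P. Comon, "Robust independent component analysis by iterative maximization of the kurtosis contrast with algebraic optimal step size", arXiv:1002.3684.

[24] H. H. Zeng, L. Tong and C. R. Johnson, Jr., "Relationships between the constant modulus and Wiener receivers", *IEEE Trans. Inform. Theory* 44, 1998.
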